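\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\phi}{\varphi}
\newcommand{\cf}{\mathrel{\Box\kern-1.5pt\raise1pt\hbox{$\mathord{\rightarrow}$}}}
\newcommand{\Pw}{\mathcal{P}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Btw}{\mathsf{Btw}}
\newcommand{\Ind}{\mathsf{Ind}}
\newcommand{\Dep}{\mathsf{Dep}}
\newcommand{\Ex}{\mathsf{Ex}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\LS}{\Lambda^{\mathsf{sm}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\title{Keeping infinitely many things equal:\\
ceteris paribus counterfactuals and second-order logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

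\begin{document}
\maketitle

\begin{abstract}
Girard and Triplett evaluate a counterfactual at the antecedent worlds which preserve a maximal part of a finite \emph{ceteris paribus} clause, and they ask what becomes of this semantics when the clause is infinite. We answer the question for clauses which list independent facts that together settle everything: the worlds are all the truth assignments to the clause, and each is entertainable from every other. The answer turns on the limit assumption. Without it, and with Lewis' general truth condition, the logic is decidable and is the same for all infinite clauses. If the limit assumption is imposed on conditional-free antecedents, validity over clauses of all sizes is many-one equivalent to validity in full second-order logic. For a countably infinite clause validity is then $\Pi^2_1$-complete, and one propositional formula is valid exactly when the continuum hypothesis fails. These three results also hold with no limit assumption if both the closest-worlds conditional and comparative possibility are taken as primitive.
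\end{abstract}

\section{Introduction}

The aim of this paper is to determine how complex counterfactual reasoning is when infinitely many independent things are to be kept as equal as possible. Infinite clauses are the ordinary case. Someone who says that a match would have lit had it been struck, other things being equal, has no finite list of other things in mind. She means to leave the humidity, the wind and indefinitely many further matters as they are. Where the supposition does not allow all of them to stay, she means to disturb no more than she must.

Girard and Triplett \cite{GT16} put this proviso into the object language with a conditional $[\phi,\Gamma]\psi$, where $\Gamma$ lists the things to be kept equal. They give it three readings. One may keep all of $\Gamma$ equal, or the greatest number of its members, or a subset maximal under inclusion. For finite $\Gamma$ they give translations into Lewis' logic VC \cite{Lewis73}. They end by asking for an account with no restriction on the size of $\Gamma$. Their translations would then be infinitary and counting would be useless, so they point to the third reading, \emph{maximal supersets}, as the better way to relax an infinite clause.

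We study that reading where the clause alone determines similarity. The members of $\Gamma$ are basic facts, every combination of them is a world, and propositions are sets of worlds. One choice then remains, namely whether to assume that antecedents have closest worlds. This \emph{limit assumption} has no effect on validity in Lewis' logics \cite{Lewis73} or in the logic of partial orders \cite{Burgess81}, and it is adopted in \cite{GT16} only for convenience. Here it makes a great difference. Without it the logic is decidable. With it, even for conditional-free antecedents alone, the logic of clauses of unrestricted size is as complex as full second-order logic, although the language has no quantifiers.

Ceteris paribus clauses entered modal languages through the logic of preference \cite{BGR09}. Seligman and Girard \cite{SG11} treat infinite clauses there, on the strict reading. For counterfactuals, clauses have since been given priorities \cite{GT18} and weights \cite{DG23}. The inclusion order itself is that of Winslett's update \cite{Winslett88}. For the counting order, Aguilera-Ventura, Herzig, Liu and Lorini \cite{AHLL23} show that infinitely many atoms, not assumed independent, give just Lewis' logics VC and VCU.

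Several nearby logics are known to be hard. Kudinov, Shapirovsky and Shehtman \cite{KSS12} obtain undecidable logics of Hamming spaces by relating them to products of S5, and our proof passes through products too. Knudstorp \cite{Knudstorp25} proves the modal logic of Boolean algebras undecidable. Medvedev's logic of finite power sets has recently been shown undecidable, indeed $\Pi^0_1$-complete \cite{AK26,Pawlowski26}, while its counterpart for arbitrary power sets is recursively axiomatisable \cite{Skvortsov79}. Kocurek, Walsh and Weiss \cite{KWW26} show that Stalnaker's semantics with first-order quantifiers has a non-arithmetical logic. Second-order complexity in propositional modal logic goes back to Thomason \cite{Thomason75}. His result concerns consequence over frames, where the premise quantifies over all valuations; ours concerns the validity of a single formula. We borrow two standard techniques. One is the simulation of equality in a product of at least three factors \cite{Johnson69,GKWZ03}. The other is the reduction of higher-order logic to first-order statements about a power set \cite{Hintikka55}.

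\section{Counterfactuals}

We work in ZFC. Let $\mathsf{Prop}$ be a countably infinite set of propositional variables. Each model will have one clause $\Gamma$, so we leave the clause out of the notation for the conditional.

\begin{definition}[Language]
Formulas are given by the grammar
\[ \phi \ ::= \ p \mid \lnot\phi \mid \phi\lor\phi \mid \phi\cf\phi \qquad (p\in\mathsf{Prop}). \]
A formula is \emph{factual} if it does not contain $\cf$.
\end{definition}
The other Boolean connectives and the constants $\top,\bot$ are defined as usual. We put $\Box\phi:=\lnot\phi\cf\bot$ and $\Diamond\phi:=\lnot\Box\lnot\phi$.

\begin{definition}[Models]
A \emph{model} is a triple $(\Gamma,W,V)$, where $\Gamma$ is a non-empty set, $W$ is a non-empty subset of $\Pw(\Gamma)$, and $V$ assigns a subset of $W$ to each variable. The model is \emph{full} if $W=\Pw(\Gamma)$. For $w,x\in W$, the \emph{interval} of worlds \emph{between} $w$ and $x$ is
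\[ [w,x]=\{y\in W: y\sd w\subseteq x\sd w\}=\{y\in W: w\cap x\subseteq y\subseteq w\cup x\}. \]
\end{definition}

A world is thus identified with the members of $\Gamma$ true at it, and fullness says that these are independent. In the terms of \cite{GT16}, we consider the conditional models in which all worlds are mutually entertainable and no two agree on the whole of $\Gamma$. The maximal superset relation $y\sqsubseteq^\Gamma_w x$ then holds just when $y\in[w,x]$. The prior similarity order has no ties to break, so we omit it.

Intervals are symmetric: $[w,x]=[x,w]$. They are also \emph{convex}, where a set is convex if it includes the interval between any two of its members. We use the standard truth condition for partial orders \cite{Lewis81,Burgess81}.

\begin{definition}[Semantics]\label{def:sem}
Variables and Boolean connectives are interpreted as usual, and $w\models\phi\cf\psi$ iff for every $\phi$-world $x$ there is a $\phi$-world $y\in[w,x]$ such that every $\phi$-world in $[w,y]$ is a $\psi$-world.
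\end{definition}

In particular, $\Box\phi$ says that $\phi$ holds at all worlds. Call an interval \emph{relevant} to $\phi\cf\psi$ if it contains a $\phi$-world. Say that it \emph{confirms} $\phi\cf\psi$ if it is relevant and all its $\phi$-worlds are $\psi$-worlds. Since $y\in[w,x]$ implies $[w,y]\subseteq[w,x]$, we can restate the truth condition.

\begin{fact}\label{fact:int}
A conditional is true at $w$ iff, whenever $[w,x]$ is relevant to it, there is $y\in[w,x]$ such that $[w,y]$ confirms it.
\end{fact}

\section{The limit assumption}

Consider a variant of the Nixon example from \cite{GT16}. Let $m_i$ say that a miracle disables the President's button on day $i$, let $\Gamma=\{m_0,m_1,\dots\}$, and let the actual world be free of miracles. The supposition that there is some miracle has closest worlds: those with exactly one. The supposition that there are infinitely many has none, since one more can always be spared. We may admit such antecedents and rely on Definition~\ref{def:sem}, or we may exclude them.

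\begin{definition}[Smoothness]
A world $y\in A\subseteq W$ is a \emph{closest} member of $A$ to $w$ if $[w,y]\cap A=\{y\}$. The set $A$ satisfies the \emph{limit assumption} if, for all $w\in W$ and $x\in A$, the interval $[w,x]$ contains a closest member of $A$ to $w$. A model is \emph{smooth} if the truth set of every factual formula satisfies the limit assumption.
\end{definition}

If the truth set of $\phi$ satisfies the limit assumption, then $\phi\cf\psi$ holds at $w$ iff all the closest $\phi$-worlds to $w$ are $\psi$-worlds. This is the definition of $[\phi,\Gamma]\psi$ in \cite{GT16}. When $\Gamma$ is finite, every set satisfies the limit assumption.

\section{Counterfactuals as statements of betweenness}

For factual $\alpha,\beta,\gamma$ put
\[ \Btw(\alpha,\beta,\gamma):=\Box\bigl(\alpha\to((\beta\lor\gamma)\cf\beta)\bigr). \]

\begin{fact}\label{fact:btw}
In a smooth model, $\Btw(\alpha,\beta,\gamma)$ is true iff there is a $\beta$-world between every $\alpha$-world and every $\gamma$-world.
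\end{fact}

From left to right this is immediate from Definition~\ref{def:sem}. Conversely, let $y$ be a closest $(\beta\lor\gamma)$-world to an $\alpha$-world $w$. If $y\models\gamma$, then $[w,y]$ contains a $\beta$-world, which can only be $y$. So $y\models\beta$ in any case.

Here is how such statements acquire second-order strength. Suppose that the worlds of a full model carry labels from a Boolean algebra, and that every label between those of $x$ and $y$ occurs between $x$ and $y$. This says little by itself, as the labels might be scattered densely through the model. But suppose that a world $u$ labelled $1$ has a closest world $r$ labelled $0$. Regard the worlds of $[r,u]$ as sets of changes made to $r$. Only the empty set is now labelled $0$, so disjoint labels belong to disjoint sets. It follows that the label of a set is the supremum of the labels of its members. Since every set of changes is a world, the algebra must be a power set.

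We use this observation twice. With a finite algebra it divides the facts into blocks, which can serve as first-order variables. We then describe a second algebra in first-order terms, and the observation forces that algebra to be a power set too.

\section{Theorems}

For a cardinal $\kappa\ge1$, let $\Lambda_\kappa$ be the set of formulas valid in all full models with $|\Gamma|=\kappa$. Let $\LS_\kappa$ be the set of those valid in all smooth full models with $|\Gamma|=\kappa$, and let $\LS=\bigcap_\kappa\LS_\kappa$. A $\Pi^2_1$ sentence consists of universal quantifiers over subsets of $\Pw(\omega)$ followed by a formula of second-order arithmetic in these parameters. The theorems and the corollary below are proved in the appendix.

\begin{theorem}\label{thm:sol}
$\LS$ is many-one equivalent to the set of validities of full second-order logic. $\LS_{\aleph_0}$ is many-one equivalent to the set of true $\Pi^2_1$ sentences.
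\end{theorem}

The reduction uses only Boolean combinations of formulas $\Box\alpha$ and $\Box(\alpha\to(\beta\cf\gamma))$ with $\alpha,\beta,\gamma$ factual. In smooth models these have exactly the meaning given to them in \cite{GT16}, where $\Box\phi$ can be written $[\lnot\phi,\emptyset]\bot$.

\begin{corollary}\label{cor:sets}\leavevmode
\begin{enumerate}
\item There is a formula which, provably in ZFC, belongs to $\LS_{\aleph_0}$ iff the continuum hypothesis fails.
\item $\LS_{\aleph_0}\supsetneq\LS_{\aleph_1}\supsetneq\LS_{\aleph_2}\supsetneq\cdots$.
\item No class of smooth full models which contains all the finite full models has a recursively enumerable logic.
\end{enumerate}
\end{corollary}

The restriction on valuations can be dropped if we keep both of the maximal superset operators of \cite{GT16}. Let $\mathcal{L}^+$ be the propositional language with the following two primitives in place of $\cf$:
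\begin{center}
\begin{tabular}{lcl}
$w\models[\phi,\Gamma]\psi$ & iff & every closest $\phi$-world to $w$ is a $\psi$-world;\\
$w\models\phi\sqsubseteq^\Gamma\psi$ & iff & for every $\psi$-world $x$ there is a $\phi$-world in $[w,x]$.
\end{tabular}
\end{center}
Here $\Gamma$ is a fixed symbol for the clause of the model.

\begin{theorem}\label{thm:plus}
Theorem~\ref{thm:sol} and parts 1 and 2 of Corollary~\ref{cor:sets} hold for $\mathcal{L}^+$, with all full models in place of the smooth full models.
\end{theorem}

We return to the language with $\cf$ alone. Dropping the limit assumption now removes all of this complexity.

\begin{theorem}\label{thm:dec}
For every infinite $\kappa$, the logic $\Lambda_\kappa$ is the set of formulas valid in all models, full or not. This set is decidable.
\end{theorem}

Fullness is needed in Theorem~\ref{thm:sol} as well. An arbitrary model is a two-sorted first-order structure of worlds and facts, subject to extensionality. Truth is first-order definable in it, and so is the limit assumption for each factual formula. Hence the logic of all smooth models is recursively enumerable. Independence and smoothness each leave the logic recursively axiomatisable, and together they give it the complexity of second-order logic.

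\section{Concluding remarks}

We have determined the complexity of the maximal superset semantics for infinite clauses of independent facts which settle everything. Those who want closest worlds for every factual supposition cannot have a complete effective proof system, nor a computable validity-preserving and validity-reflecting translation into VC. Already for a countable clause, the axioms of set theory leave some of their counterfactual inferences undecided. Those who do without closest worlds have a decidable logic which is insensitive to the size of the infinite clause. Three matters remain open.

\medskip
\noindent\emph{Nested antecedents.} One could impose the limit assumption also on antecedents containing conditionals. By Corollary~\ref{cor:sets}.3 the resulting logic of full models is not recursively enumerable. We do not know its exact complexity, since our infinite models are only shown to be smooth.

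\medskip
\noindent\emph{Axioms.} The proof of Theorem~\ref{thm:dec} gives a decision procedure. It does not give a perspicuous axiom system or a tight complexity bound.

\medskip
\noindent\emph{Other readings.} Our arguments rely on the inclusion order. They do not cover weighted or prioritised comparisons of infinite clauses.

\appendix
\section{Appendix}

Definition~\ref{def:sem} and Fact~\ref{fact:int} make sense when the worlds are the elements of any Boolean algebra, with $[x,y]=\{z:x\land y\le z\le x\lor y\}$.

\begin{lemma}\label{lem:pull}
Let $h:\A\to\B$ be a surjective homomorphism of Boolean algebras, let $V$ be a valuation on $\B$, and give $\A$ the valuation $p\mapsto h^{-1}V(p)$. Then $x$ and $h(x)$ satisfy the same formulas. If $\Gamma\subseteq\Gamma'$ and $h:\Pw(\Gamma')\to\Pw(\Gamma)$ is restriction, then smoothness passes from $\Pw(\Gamma)$ to $\Pw(\Gamma')$.
\end{lemma}

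\begin{proof}
The map $h$ sends $[x,y]$ into $[hx,hy]$. It is onto that interval, for if $hz\in[hx,hy]$ then $(x\land y)\lor(z\land(x\lor y))$ lies in $[x,y]$ and has image $hz$. The first claim follows by induction, using Fact~\ref{fact:int}. For restriction, the closest members of $h^{-1}A$ to $w$ are the worlds which agree with $w$ outside $\Gamma$ and restrict to closest members of $A$ to $hw$. This gives the second claim.
\end{proof}

\subsection{With the limit assumption}

\begin{lemma}\label{lem:key}
Let $\B$ be a Boolean algebra and $q:\Pw(\Delta)\to\B$ a function. Suppose that $q(x)=0$ iff $x=\emptyset$, and that every element of $[q(x),q(y)]$ is the image of an element of $[x,y]$. Then each $q(\{\delta\})$ is an atom, and
\[ q(x)=\bigvee_{\delta\in x}q(\{\delta\})\qquad\text{for all }x\subseteq\Delta. \]
If $q$ is onto and $\Delta\ne\emptyset$, then $\B\cong\Pw(\lambda)$ for some $\lambda$ with $1\le\lambda\le|\Delta|$.
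\end{lemma}

\begin{proof}
The hypotheses give two observations.
\begin{enumerate}
\item[(a)] If $b\le q(x)$, then $b=q(y)$ for some $y\subseteq x$, since $b\in[q(\emptyset),q(x)]$.
\item[(b)] If $q(x)\land q(y)=0$, then $x\cap y=\emptyset$, since $0\in[q(x),q(y)]$ and so $\emptyset\in[x,y]$.
\end{enumerate}
By (a), the non-zero element $q(\{\delta\})$ is an atom. If $\delta\in x$, this atom meets $q(x)$ by (b), and so lies below $q(x)$. Let $c$ be any upper bound of the atoms $q(\{\delta\})$ with $\delta\in x$. By (a) there is $y\subseteq x$ with $q(y)=q(x)\land\lnot c$. By (b), $y$ contains no $\delta\in x$. So $y=\emptyset$ and $q(x)\le c$, which proves the displayed equation.

If $q$ is onto, the equation shows that every element is a supremum of atoms, that every atom has the form $q(\{\delta\})$, and that every set of atoms has a supremum. Hence $\B$ is isomorphic to the power set of its set of atoms.
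\end{proof}

Consider first-order sentences, with equality, in finite relational vocabularies containing a binary symbol $\le$. For a cardinal $\lambda\ge1$, a \emph{$\lambda$-structure} is a structure whose $\le$-reduct is isomorphic to $(\Pw(\lambda),\subseteq)$. Its other relations are arbitrary. From each sentence $\sigma$ we compute a formula $\Phi_\sigma$ as follows.

Let $\sigma'$ be the conjunction of $\sigma$ with the sentence saying that $\le$ is the order of a Boolean algebra. Let $\zeta(v_1)$ and $\mu(v_1,v_2,v_3)$ be formulas in $\le$ expressing $v_1=0$ and $v_2\in[v_1,v_3]$. Write $\sigma',\zeta,\mu$ with $\lnot,\lor,\exists$ and the variables $v_1,\dots,v_m$, where $m\ge3$, and let $S$ be the set of their subformulas. Let $n$ be $m$ plus the largest arity in the vocabulary, and let $N=\{0,\dots,n\}$.

We use the following propositional variables:
\begin{itemize}
\item $z_i$ and $f_i$ for $i\in N$ (``block $i$ is empty'', ``block $i$ is full'');
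\item $d_i$ for $1\le i\le n$ (``block $i$ codes an individual'');
\item $e_{ij}=e_{ji}$ for distinct $i,j\in N$ (``blocks $i$ and $j$ code the same individual'');
\item $p_R$ for each relation symbol $R$;
\item $p_\psi$ for each $\psi\in S$ which is a relational atom or begins with $\exists$.
\end{itemize}
Put $d_0:=\top$ and $d:=d_1\land\dots\land d_n$. For $\psi\in S$ define a factual formula $\psi^\dagger$: it is $p_\psi$ if there is such a variable, $(v_i=v_j)^\dagger$ is $e_{ij}$ for $i\neq j$ and $\top$ for $i=j$, and $\dagger$ commutes with $\lnot$ and $\lor$. For $i\in N$, $J\subseteq N$ and factual $\alpha,\beta$, put
\begin{align*}
s_J&:=\textstyle\bigwedge_{i\in J}\lnot z_i\land\bigwedge_{i\in N\setminus J}z_i,\\
\Ind_i(\alpha)&:=\Btw(\alpha,\alpha\land z_i,z_i)\land\Btw(\lnot\alpha,\lnot\alpha\land z_i,z_i),\\
\Dep_J(\alpha)&:=\textstyle\bigwedge_{i\in N\setminus J}\Ind_i(\alpha),\\
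\Ex_i(\alpha,\beta)&:=\Ind_i(\alpha)\land\Box(\beta\to\alpha)\land\Btw(\alpha\land z_i,\beta,f_i).
\end{align*}

\begin{definition}
$\Phi_\sigma$ is the conjunction of the following formulas, where $i,j,l$ range over distinct members of $N$.
\begin{enumerate}
\item[\rm(1)] $\Diamond s_\emptyset$ and $\Diamond(s_N\land f_0\land\dots\land f_n)$.
\item[\rm(2)] $\Btw(s_J,s_K,s_L)$, for $J,K,L\subseteq N$ with $J\cap L\subseteq K\subseteq J\cup L$.
\item[\rm(3)] $\Dep_{\{i\}}(f_i)$, $\Dep_{\{i\}}(d_i)$ and $\Dep_{\{i,j\}}(e_{ij})$.
\item[\rm(4)] $\Ex_j(d_i,e_{ij})$ and $\Box(e_{ij}\land e_{jl}\to e_{il})$.
\item[\rm(5)] $\Dep_{\{m+1,\dots,m+k\}}(p_R)$ for each $k$-ary $R$, and, for each $\psi=R(v_{i_1},\dots,v_{i_k})$ in $S$,
\[ \Dep_{\{i_1,\dots,i_k\}}(p_\psi)\land\Box\bigl(e_{i_1,m+1}\land\dots\land e_{i_k,m+k}\to(p_\psi\leftrightarrow p_R)\bigr). \]
\item[\rm(6)] $\Ex_i(p_{\exists v_i\psi},\,d_i\land\psi^\dagger)$, for each $\exists v_i\psi$ in $S$.
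\item[\rm(7)] $\Box(d\to\sigma'^{\dagger})$ and $\Box(d\land e_{01}\to(z_0\leftrightarrow\zeta^\dagger))$.
\item[\rm(8)] $\Btw(d\land e_{01}\land\mu^\dagger,\ \lnot d\lor e_{02},\ d\land e_{03})$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:sound}
If $\Phi_\sigma$ is true in a smooth full model with clause $\Gamma$, then $\sigma$ holds in a $\lambda$-structure for some $\lambda\le|\Gamma|$.
\end{lemma}

\begin{proof}
\emph{Blocks.} By (1), choose a world $u\models s_N\land f_0\land\dots\land f_n$. By (1) and smoothness, choose a closest $s_\emptyset$-world $r$ to $u$. Let $\Delta=r\sd u$. The map $x\mapsto r\sd x$ identifies $\Pw(\Delta)$ with $[r,u]$ and preserves intervals. We work in $\Pw(\Delta)$ from now on, so that $r$ is $\emptyset$ and $u$ is $\Delta$. The only $s_\emptyset$-world is then $\emptyset$. Since $[r,u]$ is convex, the statements which (2)--(8) make by Fact~\ref{fact:btw} remain true there.

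By (2), Lemma~\ref{lem:key} applies to the map $q(x)=\{i\in N:x\not\models z_i\}$ into $\Pw(N)$. So the sets $\Delta_i=\{\delta:q(\{\delta\})=\{i\}\}$ partition $\Delta$, and $x\models z_i$ iff $x\cap\Delta_i=\emptyset$. Each $\Delta_i$ is non-empty, as $q(\Delta)=N$. Write $x_i=x\cap\Delta_i$, and let $x[i/a]$ be the result of replacing $x_i$ with $a\subseteq\Delta_i$.

The only $z_i$-world between $x$ and $x[i/\emptyset]$ is $x[i/\emptyset]$. Hence $\Ind_i(\alpha)$ ensures that $\alpha$ has the same truth value at these two worlds, and so does not depend on $x_i$. Thus $\Dep_J(\alpha)$ ensures that $\alpha$ depends only on the $x_i$ with $i\in J$. By (3) and the choice of $u$, $f_i$ holds whenever $x_i=\Delta_i$. The worlds between $x[i/\emptyset]$ and $x[i/\Delta_i]$ are exactly the $x[i/a]$. Therefore $\Ex_i(\alpha,\beta)$ ensures that, for all $x$,
\begin{equation}\tag{$*$}
x\models\alpha\quad\text{iff}\quad x[i/a]\models\beta\text{ for some }a.
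\end{equation}

\emph{Individuals.} Let $D_i$ be the set of values of $x_i$ which make $d_i$ true, so $D_0=\Pw(\Delta_0)$. Form a graph on the disjoint union of the parts $D_i$ by joining $a\in D_i$ to $b\in D_j$, for $i\neq j$, when $x_i=a$ and $x_j=b$ make $e_{ij}$ true. By (4), $e_{ij}$ implies $d_i\land d_j$, every vertex has a neighbour in every other part, and a two-edge path through three different parts closes to a triangle.

We claim that connected vertices in different parts are adjacent. Otherwise take a shortest path between two counterexamples. It alternates between two parts, and so it has at least three edges. Let it begin $a,b,a',b'$, and let $c$ be a neighbour of $b$ in a third part. Closing triangles, we join $c$ to $a$ and $a'$, then $c$ to $b'$, and then $a$ to $b'$. This shortens the path, and the claim follows.

Let $D$ be the set of connected components, and let $\pi_i:D_i\to D$ send a vertex to its component. Each $\pi_i$ is onto. At a $d$-world $x$, the variable $e_{ij}$ holds iff $\pi_i(x_i)=\pi_j(x_j)$. Fix a right inverse $\rho_i$ of each $\pi_i$. Interpret a $k$-ary symbol $R$ on $D$ by letting it hold of $(a_1,\dots,a_k)$ iff $p_R$ is true when $x_{m+h}=\rho_{m+h}(a_h)$ for $1\le h\le k$. This is well defined by (5). For $\psi\in S$ and every $d$-world $x$ we have
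\begin{equation}\tag{$**$}
x\models\psi^\dagger\quad\text{iff}\quad D\models\psi[\pi_1(x_1),\dots,\pi_m(x_m)].
\end{equation}
The proof is by induction. For $\psi=R(v_{i_1},\dots,v_{i_k})$, replace each $x_{m+h}$ with $\rho_{m+h}(\pi_{i_h}(x_{i_h}))$. By (5), this leaves the value of $p_\psi$ unchanged and makes it equal to that of $p_R$. The cases of equality, $\lnot$ and $\lor$ are immediate. The case of $\exists$ follows from (6), $(*)$ and the surjectivity of $\pi_i$.

\emph{The power set.} There are $d$-worlds, since no $D_i$ is empty. By (7) and $(**)$, $D$ is a Boolean algebra satisfying $\sigma$, and $\pi_0(a)=0$ iff $a=\emptyset$. Let $a,a'\subseteq\Delta_0$ and $b\in[\pi_0(a),\pi_0(a')]$. Choose a $d$-world $x$ with
\[ x_0=a,\qquad \pi_1(x_1)=\pi_0(a),\qquad \pi_2(x_2)=b,\qquad \pi_3(x_3)=\pi_0(a'). \]
Then $x\models d\land e_{01}\land\mu^\dagger$ and $x[0/a']\models d\land e_{03}$. By (8), some $x[0/c]$ with $c\in[a,a']$ satisfies $\lnot d\lor e_{02}$. This world satisfies $d$, so $\pi_0(c)=b$. Lemma~\ref{lem:key} therefore applies to the surjection $\pi_0$, and $D$ is a $\lambda$-structure with $\lambda\le|\Delta_0|\le|\Gamma|$.
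\end{proof}

\begin{lemma}\label{lem:comp}
If $\sigma$ holds in a $\lambda$-structure, then for every infinite $\kappa\ge\lambda$ the formula $\Phi_\sigma$ is true in a smooth full model with $|\Gamma|=\kappa$. If $\lambda$ is finite, it is also true in a finite full model.
\end{lemma}

\begin{proof}
Let the structure have domain $D=\Pw(\lambda)$. Let $H=\lambda^2\times\{0,1\}^2$, and code $a\in D$ by
\[ c(a)=\{(\xi,\eta,1_a(\xi),1_a(\eta)):\xi,\eta\in\lambda\}\subseteq H, \]
where $1_a$ is the characteristic function of $a$. If $b\notin\{a,a'\}$, then $c(b)\not\subseteq c(a)\cup c(a')$, as we see by choosing $\xi\in a\sd b$ and $\eta\in a'\sd b$. So $c$ is injective, no code includes another, and no code lies between two others. Call a subset of $H$ \emph{idle} if it is not a code and is neither $\emptyset$ nor $H$.

Let $\Gamma$ be the disjoint union of $\Gamma_0=\lambda$ and copies $\Gamma_1,\dots,\Gamma_n$ of $H$. Write worlds as $x=(x_0,\dots,x_n)$. Let $\pi_0$ be the identity on $D$, and for $i\ge1$ let $\pi_i$ be the partial function $c^{-1}$. Define the valuation as follows.
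\begin{itemize}
\item $z_i$ holds iff $x_i=\emptyset$, and $f_i$ holds iff $x_i=\Gamma_i$.
\item $d_i$ holds iff $\pi_i(x_i)$ is defined, and $e_{ij}$ holds iff $\pi_i(x_i)$ and $\pi_j(x_j)$ are defined and equal.
\item For $\psi=R(v_{i_1},\dots,v_{i_k})$, $p_\psi$ holds iff $(\pi_{i_1}(x_{i_1}),\dots,\pi_{i_k}(x_{i_k}))$ is defined and belongs to $R$. The same rule, with the indices $m+1,\dots,m+k$, defines $p_R$.
\item Recursively, $p_{\exists v_i\psi}$ holds at $x$ iff $d_i\land\psi^\dagger$ holds at some $x[i/a]$.
\end{itemize}
All other variables are false everywhere.

\emph{Smoothness.} The valuation has two properties. First, replacing an idle $x_i$, $i\ge1$, with another idle set changes the value of no variable. Second, if $x_1,\dots,x_n$ are fixed, the variables have the same values for all but finitely many $x_0$, since only $z_0$, $f_0$ and the $e_{0j}$ depend on $x_0$.

Fix a world $w$. Order $\Pw(\Gamma_i)$ by inclusion of differences from $w_i$, and order tuples coordinatewise. Let $i\ge1$. The middle member of a three-element chain lies between the other two. So a chain has at most two codes, and hence at most four members which are not idle. Let $X_i$ consist of the sets which are not idle and the sets which differ finitely from $w_i$. Then the order is well-founded on $X_i$. Moreover, every idle $a$ has an idle member of $X_i$ at or below it. If $a\sd w_i$ is finite, take $a$ itself. Otherwise there is a chain of five sets below $a$ which differ finitely from $w_i$, and one of them is idle.

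Let $A$ be the truth set of a factual formula and let $x\in A$. Let $Y$ be the set of tails $\bar y=(y_1,\dots,y_n)$ of the worlds $y\in A\cap[w,x]$. By the first property, each member of $Y$ lies at or above a member of $Y\cap(X_1\times\dots\times X_n)$. The latter set is well-founded, so it has a minimal member $\bar y$, which is therefore minimal in $Y$. By the second property, the non-empty set
\[ \{y_0\in[w_0,x_0]:(y_0,\bar y)\in A\} \]
is finite or cofinite in $[w_0,x_0]$. If it is infinite, it contains a set which differs finitely from $w_0$. In either case it has a minimal member $y_0$. Then $(y_0,\bar y)\in[w,x]$ is a closest member of $A$ to $w$.

\emph{The conjuncts.} We may now use Fact~\ref{fact:btw}. The worlds $\emptyset$ and $\Gamma$ witness (1). For (2), given an $s_J$-world $x$ and an $s_L$-world $y$, take block $i$ from $x$ if $J$ and $K$ agree on $i$, and from $y$ otherwise. The result is an $s_K$-world in $[x,y]$.

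The world $x[i/\emptyset]$ lies between $x$ and any $z_i$-world. So $\Ind_i(\alpha)$ is true whenever $\alpha$ does not depend on block $i$. If $x\models z_i$, every $x[i/a]$ lies between $x$ and any $f_i$-world. So $\Ex_i(\alpha,\beta)$ is true whenever $(*)$ holds. This gives (3)--(6). The equivalence $(**)$ holds by the definition of the valuation, and gives (7).

For (8), let $x\models d\land e_{01}\land\mu^\dagger$ and $y\models d\land e_{03}$. If $x_i\ne y_i$ for some $i\ge1$, then $x_i\cap y_i$ is not a code, so $x[i/x_i\cap y_i]$ is a $\lnot d$-world in $[x,y]$. Otherwise $x_0=\pi_1(x_1)$ and $y_0=\pi_3(x_3)$, so $\pi_2(x_2)\in[x_0,y_0]$ by $\mu^\dagger$. Then $x[0/\pi_2(x_2)]$ is an $e_{02}$-world in $[x,y]$.

Finally, $\Gamma$ is finite if $\lambda$ is, and otherwise has size $\lambda$. Lemma~\ref{lem:pull} enlarges it to size $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sol}]
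For infinite $\kappa$, let $\mathsf{Pow}_\kappa$ be the set of sentences true in all $\lambda$-structures with $\lambda\le\kappa$, and let $\mathsf{Pow}=\bigcap_\kappa\mathsf{Pow}_\kappa$. By Lemmas~\ref{lem:sound} and~\ref{lem:comp},
\[ \sigma\in\mathsf{Pow}_\kappa\quad\text{iff}\quad\lnot\Phi_{\lnot\sigma}\in\LS_\kappa. \]
Conversely, given $\phi$, treat its variables as unary predicates on a power set. There is a first-order sentence $\phi^\sharp$ saying that, if the finitely many Boolean combinations of these predicates satisfy the limit assumption, then $\phi$ is true everywhere. Variables not in $\phi$ may be made false everywhere, so Lemma~\ref{lem:pull} shows that $\phi\in\LS_\kappa$ iff $\phi^\sharp\in\mathsf{Pow}_\kappa$. Neither translation depends on $\kappa$, and by Lemma~\ref{lem:pull} finite $\kappa$ may be omitted from the definition of $\LS$. Hence $\LS_{\aleph_0}$ is many-one equivalent to $\mathsf{Pow}_{\aleph_0}$, and $\LS$ to $\mathsf{Pow}$.

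A second-order sentence says that $\le$ is a non-trivial complete atomic Boolean algebra. So $\mathsf{Pow}$ reduces to second-order validity. For the other direction, take a second-order sentence $\theta$, which we may assume to have no non-logical symbols. Let $\theta'$ say that $\theta$ holds when relativised to any non-empty subset of the domain. If $\theta$ is valid, $\theta'$ holds in every domain; if not, $\theta'$ fails in some infinite domain. Let $\mathsf{Pair}$ say that a new relation is the graph of an injection from ordered pairs of atoms to atoms. Every infinite power set can be expanded to satisfy $\mathsf{Pair}$. In a $\lambda$-structure satisfying it, each relation on the atoms is coded by a set of atoms, and so by an element. Thus $\theta'$, read as a statement about the atoms, has a first-order translation $\theta^*$. Then $\theta$ is valid iff $(\mathsf{Pair}\to\theta^*)\in\mathsf{Pow}$.

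Membership in $\mathsf{Pow}_{\aleph_0}$ is uniformly a $\Pi^2_1$ statement, since relations on $\Pw(\lambda)$ for $\lambda\le\omega$ are coded by subsets of $\Pw(\omega)$. Conversely, take a $\Pi^2_1$ sentence $\forall\mathcal{X}_1\dots\forall\mathcal{X}_k\,\theta$. Read numbers as atoms, sets of numbers as elements, and the $\mathcal{X}_i$ as unary predicates. Add relation symbols for arithmetic, and let $\mathsf{PA}_2$ be the second-order Peano axioms under this reading. By their categoricity, the sentence is true iff $(\mathsf{PA}_2\to\theta)\in\mathsf{Pow}_{\aleph_0}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sets}]
Each part is an application of Lemmas~\ref{lem:sound} and~\ref{lem:comp}.

1. Let $\sigma$ say three things: a binary relation is an injection of the atoms into a proper subset of the atoms; $\preceq$ is a linear order of the whole domain; and for each $a$, the relation $F(a,\cdot,\cdot)$ is a function from the atoms onto $\{b:b\preceq a\}$. A set has a linear order with all these segments countable iff its size is at most $\aleph_1$. So $\sigma$ holds in a $\lambda$-structure with $\lambda\le\aleph_0$ iff $2^{\aleph_0}=\aleph_1$. Take $\lnot\Phi_\sigma$.

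2. The inclusions follow from Lemma~\ref{lem:pull}. For $k<\omega$, let $\sigma$ be $\mathsf{Pair}$ together with the translation of a second-order sentence saying that there are at least $\aleph_{k+1}$ atoms. Then $\lnot\Phi_\sigma\in\LS_{\aleph_k}\setminus\LS_{\aleph_{k+1}}$.

3. Given a relational first-order sentence $\theta$, let $\sigma$ say that $\theta$ fails on the atoms, and that a new relation orders the atoms linearly so that every non-empty set of them has a first and a last member. Then $\lnot\Phi_\sigma$ is valid in the class iff $\theta$ holds in all finite structures. By Trakhtenbrot's theorem, the set of such $\theta$ is not recursively enumerable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plus}]
Redefine $\Box\phi$ as $\bot\sqsubseteq^\Gamma\lnot\phi$, and $\Btw(\alpha,\beta,\gamma)$ as $\Box(\alpha\to(\beta\sqsubseteq^\Gamma\gamma))$. Fact~\ref{fact:btw} then holds in all models. The only other use of smoothness in Lemma~\ref{lem:sound} was to choose $r$. So add to $\Phi_\sigma$ the conjunct
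\[ \Diamond(s_N\land f_0\land\dots\land f_n\land\lnot[s_\emptyset,\Gamma]\bot), \]
which supplies $u$ and $r$. It is true in the model built in Lemma~\ref{lem:comp}, which has exactly one $s_\emptyset$-world. The proof of Lemma~\ref{lem:pull} shows that restriction maps preserve the truth of $\mathcal{L}^+$-formulas, so clauses can be enlarged as before. Both primitives have first-order truth conditions, so we may let $\phi^\sharp$ say simply that $\phi$ is true everywhere. The remaining arguments are unchanged.
\end{proof}

\subsection{Without the limit assumption}

Fix a formula $\phi$, and let $\Sigma$ be the set of its subformulas. A \emph{type} is a subset of $\Sigma$ which respects the truth tables for $\lnot$ and $\lor$. Let $\chi=\psi_1\cf\psi_2$ belong to $\Sigma$. A set $C$ of types is \emph{relevant} to $\chi$ if some member contains $\psi_1$. It \emph{confirms} $\chi$ if, in addition, every member containing $\psi_1$ contains $\psi_2$.

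For a type $\tau$, a family $\DD$ of sets of types is \emph{$\tau$-closed} if $\{\tau\}\in\DD$, every member of $\DD$ contains $\tau$, and every member relevant to a conditional $\chi\in\tau$ includes a member which confirms $\chi$.

\begin{definition}
A \emph{certificate} for $\phi$ consists of a set $T$ of types, one of which contains $\phi$, and a family $\CC$ of non-empty subsets of $T$ with $T\in\CC$, such that for every $\tau\in T$:
\begin{enumerate}
\item[\rm(C1)] $\{C\in\CC:\tau\in C\}$ is $\tau$-closed;
\item[\rm(C2)] for every conditional $\chi\in\Sigma\setminus\tau$ there is a $\tau$-closed family $\DD_{\tau,\chi}\subseteq\CC$ which has a member relevant to $\chi$ and no member confirming $\chi$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:cert}
If $\phi$ is true at some world of some model, then it has a certificate.
\end{lemma}

\begin{proof}
The type of a world is the set of members of $\Sigma$ true there. For $K\subseteq W$, let $T(K)$ be the set of types of worlds in $K$. Put $T=T(W)$, and let $\CC$ consist of the sets $T(K)$ with $K$ non-empty and convex.

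For (C1), singletons are convex. Suppose that $K$ is convex, $w\in K$ has type $\tau$, and $x\in K$ satisfies the antecedent of $\chi\in\tau$. Fact~\ref{fact:int} gives an interval $[w,y]\subseteq[w,x]\subseteq K$ which confirms $\chi$, and $T([w,y])$ is as required.

For (C2), let $w$ have type $\tau$. By Fact~\ref{fact:int}, some $[w,x]$ is relevant to $\chi$ while no $[w,y]$ with $y\in[w,x]$ confirms it. Take $\DD_{\tau,\chi}=\{T([w,y]):y\in[w,x]\}$. This family is $\tau$-closed, again by Fact~\ref{fact:int}.
\end{proof}

For the converse we need a suitable quotient of $\Pw(\omega)$. Write $\cc=2^{\aleph_0}$. We use two classical results. The product space $2^\cc$ is separable (Hewitt, Marczewski and Pondiczery; see \cite{Engelking89}). A homomorphism from a subalgebra of a Boolean algebra into a complete Boolean algebra extends to the whole algebra (Sikorski; see \cite{Koppelberg89}).

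\begin{lemma}\label{lem:alg}
There is a homomorphic image $\B$ of $\Pw(\omega)$, of size $\cc$, with the following property. For every subalgebra $\A$ of size less than $\cc$ there is $g\in\B$ such that $a\land g\ne0$ and $a\land\lnot g\ne0$ for all non-zero $a\in\A$.
\end{lemma}

\begin{proof}
Let $\B$ be the complete algebra of regular open subsets of $2^\cc$, and let $\{y_k:k\in\omega\}$ be dense in $2^\cc$. Choose an ultrafilter $U_k$ of $\B$ containing the regular open neighbourhoods of $y_k$. Then $a\mapsto\{k:a\in U_k\}$ embeds $\B$ in $\Pw(\omega)$. By Sikorski's theorem its inverse extends to a homomorphism from $\Pw(\omega)$ onto $\B$. As $\B$ contains $\cc$ clopen sets, its size is $\cc$.

By separability, a maximal disjoint family of basic clopen subsets of $a\in\B$ is countable. Since $a$ is the interior of the closure of their union, it depends on countably many coordinates. So if $|\A|<\cc$, there is a coordinate on which no member of $\A$ depends. Let $g$ be the set of points with value $1$ at that coordinate.
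\end{proof}

Fix this algebra $\B$, a certificate, and families $\DD_{\tau,\chi}$ as in (C2). For a subalgebra $\A$, an \emph{$\A$-interval} is a set $\{z\in\B:a\le z\le b\}$ with $a\le b$ in $\A$. If it contains $w\in\A$, it equals $[w,x]$ for some $x\in\A$, namely the complement of $w$ relative to the interval.

\begin{definition}
A \emph{condition} is a triple $(\A,\ell,\Pi)$ with the following properties.
\begin{enumerate}
\item[\rm(a)] $\A$ is a subalgebra of $\B$, and $\ell$ is an inclusion-preserving map from the $\A$-intervals to $\CC$. Also $\ell([0,1])=T$, and $\ell(\{w\})$ is a singleton $\{\tau_w\}$ for each $w\in\A$.
\item[\rm(b)] $\Pi$ is a set of \emph{promises} $(w,\chi,P)$. Here $w\in\A$, $\chi\in\Sigma\setminus\tau_w$ is a conditional, $P\ne[0,1]$ is an $\A$-interval containing $w$, and $\ell(P)$ is relevant to $\chi$.
\item[\rm(c)] For each promise $(w,\chi,P)$ and each $\A$-interval $F$ with $w\in F\subseteq P$, we have $\ell(F)\in\DD_{\tau_w,\chi}$.
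\item[\rm(d)] For distinct promises $(w,\chi,P)$ and $(w,\chi',P')$ with the same $w$, we have $\ell(P\cap P')=\{\tau_w\}$.
\end{enumerate}
One condition \emph{extends} another if it does so in each of the three components.
\end{definition}

The label $\ell(F)$ lists the types which will eventually occur in $F$, and a promise reserves an interval for refuting a conditional. If we extend $\A$ and $\ell$ but keep $\Pi$, then (b) and (d) persist automatically.

\begin{lemma}\label{lem:extend}
If $(\A,\ell,\Pi)$ is a condition and $\A'\supseteq\A$ is a subalgebra of $\B$, then there is an extension of the form $(\A',\ell',\Pi)$.
\end{lemma}

\begin{proof}
For each finite subalgebra $\A_0\subseteq\A$, Sikorski's theorem gives a homomorphism $h:\A'\to\A_0$ fixing $\A_0$. Put $\ell_{\A_0}([a,b])=\ell([ha,hb])$. This map satisfies (a) on $\A'$, and it agrees with $\ell$ on the $\A_0$-intervals. It satisfies (c) for each promise $(w,\chi,P)$ such that $w$ and the endpoints of $P$ lie in $\A_0$, since then $w\in[a,b]\subseteq P$ implies $w\in[ha,hb]\subseteq P$.

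Take an ultrafilter on the set of finite subalgebras of $\A$ which contains $\{\A_0:a\in\A_0\}$ for each $a\in\A$. Let $\ell'(F)$ be the limit of $\ell_{\A_0}(F)$ along it, which exists because $\CC$ is finite. Each instance of (a), of (c) and of agreement with $\ell$ concerns finitely many labels, and holds for a set of $\A_0$ in the ultrafilter. So it holds for $\ell'$.
\end{proof}

\begin{lemma}\label{lem:insert}
Let $(\A,\ell,\Pi)$ be a condition with $|\A|<\cc$, and let $F=[w,x]$ with $w\ne x$ in $\A$. Let $C\in\CC$ satisfy $\tau_w\in C\subseteq\ell(F)$, and let $\tau\in C$. Suppose that $C\in\DD_{\tau_w,\chi}$ for every promise $(w,\chi,P)$ with $F\subseteq P$. Then there are an extension $(\A',\ell',\Pi)$, with $\A'$ generated over $\A$ by one element, and an element $v\in F\cap\A'$ such that:
\begin{enumerate}
\item $\tau_v=\tau$ and $\ell'([w,v])=C$;
\item every $\A'$-interval $G$ with $w\in G\subsetneq[w,v]$ has label $\{\tau_w\}$;
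\item every $\A$-interval containing $v$ includes $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $g$ from Lemma~\ref{lem:alg}, and let $\A'$ be generated by $\A$ and $g$. The map $(a,b)\mapsto(a\land g)\lor(b\land\lnot g)$ identifies $\A\times\A$ with $\A'$, and the diagonal with $\A$. Identify intervals with their traces on these algebras. An $\A'$-interval is then a product $G=G_1\times G_2$ of $\A$-intervals, and an old interval $K$ becomes $K\times K$. Let $G^*$ be the least $\A$-interval including $G_1$ and $G_2$.

Put $v=(w,x)$, so that $[w,v]=\{w\}\times F$. If $v\in G$ then $F\subseteq G^*$, which gives 3. Define
\[
\ell'(G)=\begin{cases}
\ell(G_1)&\text{if }v\notin G,\\
\{\tau\}&\text{if }G=\{v\},\\
C&\text{if }\{v\}\subsetneq G\subseteq[w,v],\\
\ell(G^*)&\text{if }v\in G\not\subseteq[w,v].
\end{cases}
\]
All these values lie in $\CC$, and points receive singletons. Claim 1 is immediate. An interval as in 2 omits $v$ and has $G_1=\{w\}$, which gives 2. An old interval $K\times K$ falls under the first or the last case, because $w\neq x$. Either way it keeps its label.

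To see that $\ell'$ preserves inclusion, note first that $\ell'(G)\subseteq\ell(G^*)$ in all four cases. Let $G\subseteq G'$. If $G'$ falls under the first case, so does $G$, and $G_1\subseteq G'_1$. In the second case $G=G'$. In the third, $\ell'(G)$ is $\{\tau_w\}$, $\{\tau\}$ or $C$, and each is included in $C$. In the last, $\ell'(G)\subseteq\ell(G^*)\subseteq\ell(G'^*)=\ell'(G')$.

For (c), let $(u,\chi,P)$ be a promise, and suppose that $(u,u)\in G\subseteq P\times P$. Both $G_1$ and $G^*$ contain $u$ and are included in $P$, which settles the first and last cases. The second case cannot arise, as $v$ is off the diagonal. In the third case $u=w$ and $F\subseteq P$, so $C\in\DD_{\tau_w,\chi}$ by hypothesis.
\end{proof}

\begin{lemma}\label{lem:build}
If $\phi$ has a certificate, then it is true at some element of $\B$ under some valuation.
\end{lemma}

\begin{proof}
We build a chain of conditions. Begin with $\A=\{0,1\}$, any types $\tau_0,\tau_1\in T$, the label $\ell([0,1])=T$, and no promises. List in order type $\cc$ all tasks of the three kinds below, where $F$ ranges over the intervals of $\B$, $w$ over $\B$, $\tau$ over $T$, and $\chi$ over the conditionals in $\Sigma$. At each step, first use Lemma~\ref{lem:extend} to adjoin the finitely many elements which specify the task, and then perform it. Take unions at limits; a union of a chain of conditions is a condition. Each step adds finitely many generators, so $|\A|<\cc$ until the end.

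\medskip
\noindent\emph{Task $(F,\tau)$: if $\tau\in\ell(F)$, give some element of $F$ the type $\tau$.} There is nothing to do if $F$ is a point. Otherwise apply Lemma~\ref{lem:insert}, with $w$ an endpoint of $F$ and $C=\ell(F)$. Its hypothesis holds by (c).

\medskip
\noindent\emph{Task $(w,F,\chi)$: if $w\in F$, $\chi\in\tau_w$ and $\ell(F)$ is relevant to $\chi$, give some interval $G$ with $w\in G\subseteq F$ a label confirming $\chi$.} If $\ell(F)=\{\tau_w\}$, this label confirms $\chi$ by (C1). Otherwise $F$ is not a point, and by (d) at most one promise $(w,\chi',P)$ has $F\subseteq P$. If there is one, $\ell(F)$ belongs to the $\tau_w$-closed family $\DD_{\tau_w,\chi'}$, and we choose from that family a set $C\subseteq\ell(F)$ confirming $\chi$. If there is none, we choose such a $C$ containing $\tau_w$ by (C1). Apply Lemma~\ref{lem:insert} with $\tau=\tau_w$, and take $G=[w,v]$.

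\medskip
\noindent\emph{Task $(w,\chi)$: if $\chi\notin\tau_w$, add a promise $(w,\chi,P)$.} Choose $C\in\DD_{\tau_w,\chi}$ relevant to $\chi$. Apply Lemma~\ref{lem:insert} with $F=[0,1]$ and $\tau=\tau_w$; its hypothesis on promises is vacuous by (b). Take $P=[w,v]$. This is not $[0,1]$, since in the proof of that lemma it has the form $\{w\}\times F$. Claims 1 and 2 of the lemma give (b) and (c) for the new promise. By claim 3, the interval $P'$ of an earlier promise at $w$ omits $v$. So $P\cap P'$ has label $\{\tau_w\}$ by claim 2, which gives (d).

\medskip
At the end every interval of $\B$ has a label. By (a) and the tasks of the first kind, $\ell(F)=\{\tau_x:x\in F\}$. Let a variable be true at $x$ iff it belongs to $\tau_x$. We show by induction that $w\models\psi$ iff $\psi\in\tau_w$, for all $\psi\in\Sigma$. Only the case of a conditional $\chi$ needs comment. By the induction hypothesis, an interval is relevant to $\chi$, or confirms it, just when its label does. If $\chi\in\tau_w$, the tasks of the second kind and Fact~\ref{fact:int} make $\chi$ true at $w$. If $\chi\notin\tau_w$, there is a promise $(w,\chi,P)$. Then $P$ is relevant to $\chi$, and by (c) and (C2) no subinterval containing $w$ confirms it. So $\chi$ is false at $w$.

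Since $\ell([0,1])=T$, some element has a type containing $\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
Let $\Gamma$ be infinite. Restriction to a countably infinite subset, followed by the homomorphism of Lemma~\ref{lem:alg}, maps $\Pw(\Gamma)$ onto $\B$. By Lemmas~\ref{lem:cert}, \ref{lem:build} and~\ref{lem:pull}, the following are therefore equivalent: $\phi$ is satisfiable in some model; $\phi$ has a certificate; $\phi$ is satisfiable in a full model with clause $\Gamma$. There are finitely many candidates for a certificate, and each can be checked effectively.
\end{proof}

\end{document}
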